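\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ktsf}{\kappa_{\mathrm{TSF}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Autocorrelation and Innovation Regularity Determine the Conditioning of KANs for Time Series Forecasting}
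\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent theorem bounds the Hessian condition number of a single-layer Kolmogorov--Arnold Network (KAN) on $p$ lagged inputs in terms of their autocorrelation matrix $R$. It relies on an approximation whose error is not controlled, and its two bounds can differ by a factor of order $p$. We remove the approximation and close the gap. For linear time series with a broad class of non-Gaussian innovations, the exact Hessian has effective condition number of order $p/\lmin(R)$, uniformly over all filters and window lengths. We also determine when such a bound is possible. The innovations must have finite Fisher information and an exponential moment, and for densities with regular ends these two conditions are sufficient. The earlier upper bound holds for all filters with its original constant if and only if the innovations are Gaussian. With uniform innovations, the condition number can be as large as a multiple of $p$ times the grid size even though $R$ is close to the identity. Finally, we prove that the Discrete Cosine Transform (DCT) removes the dependence on the autocorrelation strength for positively correlated first-order autoregressions.
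\end{abstract}

\section{Introduction}

In time series forecasting (TSF), a model predicts the next value of a series from a window of $p$ past values. Kolmogorov--Arnold Networks (KANs)~\cite{kan}, which carry a trainable spline on every edge, are natural candidates for this task. One reason concerns spectral bias, the tendency of gradient descent to fit smooth components of a target long before oscillatory ones~\cite{rahaman}. For independent uniform inputs, Wang, Siegel, Liu and Hou~\cite{wslh} proved that the Hessian of a single-layer KAN has effective condition number $O(p)$, however fine the spline grid is.

Lagged inputs are dependent, so this guarantee does not apply to them. Zeng, Wang and Wang~\cite{zww} raised this issue and obtained the bounds
\begin{equation}
\frac{\lmax(R)}{2\lmin(R)}\le\ktsf(M)\le C_k\,\frac{p}{\lmin(R)}.
\label{eq:old}
\end{equation}
Here $\ktsf(M)$ is the effective condition number of the Hessian $M$, $R$ is the autocorrelation matrix, and $C_k$ is the condition number of the univariate spline Gram matrix. They also found experimentally that preprocessing by the Discrete Cosine Transform (DCT) helps training.

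However, \eqref{eq:old} is proved for a surrogate of the Hessian, in which every nonlinear feature of the series is given the autocorrelation of the series itself. The error of this replacement is not estimated, so it is unclear for which time series \eqref{eq:old} is true. Moreover, if the spectral density is bounded above and away from zero, the lower bound stays bounded as $p$ grows, while the upper bound grows linearly.

In this paper, we study the exact Hessian for linear processes, a class that includes all stationary ARMA models and the usual long-memory models with independent innovations. The difficulty is to show that arbitrary functions of the lags cannot cancel one another much better than linear functions do. For Gaussian inputs, Guo and Zhang~\cite{gz} proved this by Hermite expansion, a tool that is unavailable for other innovations. We instead compare the variance of a function of the innovations with a negative Sobolev norm of its gradient. The chain rule then produces the matrix $R$ with no approximation.

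Our contributions are the following.
\begin{itemize}
\item We prove that the exact effective condition number has order $p/\lmin(R)$ (Theorem~\ref{thm:main}). The hypothesis concerns only the one-dimensional innovation law. It holds for Gaussian, Laplace, logistic and Gumbel laws and for all finite Gaussian mixtures. The underlying inequality (Proposition~\ref{prop:var}) extends that of Guo and Zhang to non-Gaussian linear models, with a constant independent of the dimension.
\item We prove a converse (Theorem~\ref{thm:converse}). Among densities with regular ends, a bound of this form holds for all filters exactly when the Fisher information and some exponential moment are finite. Explicit moving averages show that the upper bound in \eqref{eq:old} can fail by an unbounded factor.
\item We prove that, for first-order autoregressions with coefficient $\rho\in[0,1)$, the DCT lowers the condition number from order $p/(1-\rho)$ to order $p$ (Proposition~\ref{prop:dct}).
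\end{itemize}

\section{Background}

\subsection{KANs}

As in~\cite{wslh,zww}, we consider one KAN layer with scalar output and no residual activation:
\begin{equation}
f_{\bth}(\mathbf X)=\sum_{j=1}^p f_j(X_j),\qquad f_j(z)=\bth_j^\top\bb(z),\qquad \bb=[B_1,\dots,B_m]^\top .
\label{eq:model}
\end{equation}
For B-splines of degree $k$ on $G\ge2$ grid points, $m=G+k-1$. The population loss $\frac12\E(y-f_{\bth}(\mathbf X))^2$ is quadratic in $\bth=(\bth_1,\dots,\bth_p)$. Its Hessian $M$ has blocks $M_{jj'}=\E[\bb(X_j)\bb(X_{j'})^\top]$.

\subsection{Spectral Bias}

Under gradient flow, the error along an eigenvector of $M$ decays at a rate equal to the eigenvalue. Since B-splines sum to one, constants can be moved between edges without changing $f_{\bth}$, which creates $p-1$ zero eigenvalues. With the eigenvalues in nondecreasing order, the spread of the remaining rates is
\[
\ktsf(M)=\lmax(M)/\lambda_p(M).
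\]

The covariance-transfer closure of~\cite{zww} replaces $\Cov(\bb(X_j),\bb(X_{j'}))$ by $R_{jj'}\Cov(\bb(X_1))$. It is inexact even for Gaussian inputs. If $f$ has Hermite coefficients $\hat f_n$, then $\Cov(f(X_j),f(X_{j'}))=\sum_{n\ge1}R_{jj'}^n\hat f_n^2$~\cite{lancaster}. For $0<|R_{jj'}|<1$, this agrees with the closure only when $f$ is affine.

\subsection{Nonlinear Correlation}

The exact Hessian is controlled by the smallest nonlinear eigenvalue of the inputs,
\begin{equation}
\gamma=\inf_{f_1,\dots,f_p}\frac{\Var\sum_j f_j(X_j)}{\sum_j\Var f_j(X_j)},
\label{eq:gamma}
\end{equation}
where the denominator is required to be positive and finite. Linear functions give $\gamma\le\lmin(R)$.

The closest earlier result is that of Guo and Zhang~\cite{gz}. They prove $\gamma=\lmin(R)$, together with the analogous identity for the supremum, for pairwise Gaussian vectors and for nested sums of i.i.d.\ variables. For a strongly log-concave joint density whose potential has bounded second derivatives, Arnese and Lacker~\cite{al} bound the supremum of the same ratio in terms of the curvature bounds. Neither result bounds $\gamma$ from below for a general non-Gaussian linear process.

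\section{Exact Conditioning of KANs in Time Series Forecasting}

\subsection{Problem Setup and Notation}

Let the innovations $\xi_t$, $t\in\mathbb Z$, be i.i.d.\ with law $\mu$. Throughout, $\mu$ has mean zero, variance one and a density $w$, and $\xi$ denotes a variable with this law. For a real filter $\psi$ and a window length $p\ge2$, put
\begin{equation}
x_t=\sum_{i\in\mathbb Z}\psi_i\xi_{t-i},\qquad \sum_i\psi_i^2=1,\qquad X_j=x_{t-j+1}\quad(1\le j\le p).
\label{eq:process}
\end{equation}
The correlation matrix $R$ of $\mathbf X$ is the Toeplitz matrix with symbol $|\sum_n\psi_ne^{\mathrm in\omega}|^2$. It is therefore positive definite, with eigenvalues between the infimum and the supremum of the symbol. Let $F$ be the distribution function of $x_t$.

We call a basis $\bb$ \emph{admissible} if $m\ge2$, $\sum_\ell B_\ell\equiv1$, and $C=\E[\bb(x_t)\bb(x_t)^\top]$ is finite and positive definite. We write $C_k=\lmax(C)/\lmin(C)$. The basis \emph{reproduces linear functions} if $z=\sum_\ell v_\ell B_\ell(z)$ for some $\mathbf v\in\RR^m$. In that case we set
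\[
\bar v=\frac1m\sum_\ell v_\ell,\qquad \sigma^2=\frac1m\sum_\ell(v_\ell-\bar v)^2 .
\]
Three B-spline bases will serve as examples.
\begin{itemize}
\item \emph{Uniform knots} ($k\ge1$): the points $t_1<\dots<t_G$ are equally spaced from $-L$ to $L$.
\item \emph{Quantile knots} ($k\ge1$): $t_\ell=F^{-1}(\ell/(G+1))$.
\item \emph{Rank-normalized splines} ($k\ge0$): B-splines with uniform knots on $[0,1]$ are applied to $F(z)$.
\end{itemize}
In each case, $k$ further knots are added at either end by repeating the end spacing. In the first two cases, each $B_\ell$ is continued outside $[t_1,t_G]$ by its tangent line. This has no effect on inputs inside the grid, and it preserves both the partition of unity and the reproduction of linear functions~\cite{deboor}.

\subsection{Exact Variance Comparison Under Temporal Autocorrelation}

The Fisher information of $\mu$ is
\begin{equation}
\cI(\mu)=\sup\left\{\frac{(\E u'(\xi))^2}{\E u(\xi)^2}:u\in C_c^1(\RR),\ \E u(\xi)^2>0\right\}.
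\label{eq:fisher}
\end{equation}
By a theorem of Huber~\cite{huber}, it is finite if and only if $w$ has a version that is absolutely continuous on $\RR$ with $\int w'^2/w<\infty$, and it then equals this integral. We always use that version when it exists. Let $\cA$ be the space of smooth functions on $\RR$ whose derivative has compact support.

\begin{assumption}[Well-conditioned Stein operator]
\label{ass:stein}
We have $\cI(\mu)<\infty$, and $\{w>0\}$ is an interval, on which we write $w=e^{-V}$. There are constants $0<\alpha\le1\le\beta$ such that the operator $\cS u=V'u-u'$ satisfies
\begin{equation}
\alpha\int(u^2+u'^2)\,d\mu\le\int(\cS u)^2\,d\mu\le\beta\int(u^2+u'^2)\,d\mu\qquad(u\in\cA).
\label{eq:stein}
\end{equation}
\end{assumption}

Let $\Gamma=\Gamma(\mu)$ be the smallest possible ratio $\beta/\alpha$, with $\Gamma=\infty$ if the assumption fails. If $V\in C^2(\RR)$ and $\alpha\le V''\le\beta$, integration by parts gives $\int(\cS u)^2d\mu=\int(u'^2+V''u^2)\,d\mu$, so \eqref{eq:stein} holds. In particular, $\Gamma=1$ for Gaussian innovations. Theorem~\ref{thm:converse} gives a much broader criterion, which needs no convexity.

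The next proposition takes the place of the closure approximation.

\begin{proposition}[Dimension-free variance comparison]
\label{prop:var}
Let Assumption~\ref{ass:stein} hold. Let $X_j=\sum_ia_{ji}\xi_i$ with $\sum_ia_{ji}^2=1$ for $1\le j\le p$, and let $R$ be the correlation matrix of these variables. Whenever $\E f_j(X_j)^2<\infty$ for all $j$,
\begin{equation}
\frac{\lmin(R)}{\Gamma}\sum_{j}\Var f_j(X_j)\le\Var\sum_{j}f_j(X_j)\le\Gamma\lmax(R)\sum_{j}\Var f_j(X_j).
\label{eq:var}
\end{equation}
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:var}. \hfill$\square$

The coefficients $a_{ji}$ are arbitrary. The proposition therefore also covers nonconsecutive lags, multivariate linear series, and any linear preprocessing of the window.

\subsection{Effective Condition Number}

\begin{theorem}[Matching bounds for the exact Hessian]
\label{thm:main}
Consider any process \eqref{eq:process}, any $p\ge2$ and any admissible basis. Then $p/m\le\lmax(M)\le p\lmax(C)$, and the following statements hold.
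\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:stein}, $\lambda_p(M)\ge\lmin(R)\lmin(C)/\Gamma$, and
\begin{equation}
\ktsf(M)\le\Gamma C_k\,\frac{p}{\lmin(R)}.
\label{eq:upper}
\end{equation}
\item[(b)] If the basis reproduces linear functions, then $\lambda_p(M)\le\lmin(R)\lmax(C)$, $\sigma^2\ge1/C_k$, and
\begin{equation}
\ktsf(M)\ge\frac{\max\{\sigma^2p,\ \lmax(R)\}}{\lmin(R)}.
\label{eq:lower}
\end{equation}
\end{itemize}
\end{theorem}

\begin{corollary}[Spline bases]
\label{cor:spline}
Let Assumption~\ref{ass:stein} hold. There is a constant $K_k$, depending only on the degree $k$, for which the following hold for every filter and every $p\ge2$.
\begin{itemize}
\item[(a)] For an admissible basis with uniform knots and $L\ge\sqrt3$, we have $p/\lmin(R)\le\ktsf(M)\le\Gamma C_k\,p/\lmin(R)$.
\item[(b)] For quantile knots and log-concave $\mu$, and for every $G\ge2$,
\begin{equation}
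\frac1{K_k}\,\frac{p}{\lmin(R)}\le\ktsf(M)\le\Gamma K_k\,\frac{p}{\lmin(R)}.
\label{eq:theta}
\end{equation}
\item[(c)] For rank-normalized splines, the upper bound in \eqref{eq:theta} holds without log-concavity, and $\liminf_{G\to\infty}\ktsf(M)\ge p/\lmin(R)$.
\end{itemize}
\end{corollary}

\noindent\emph{Proof.} Appendix~\ref{app:main} proves the theorem and the corollary. \hfill$\square$

The lower bound \eqref{eq:lower} is always at least twice that in \eqref{eq:old}. When the spectral density and $C_k$ are bounded, it is larger by a factor of order $p$. Its proof uses no property of the process beyond stationarity. For a process that satisfies the closure exactly, the same appendix gives \eqref{eq:upper} with $\Gamma=1$. Thus \eqref{eq:old} is also sharpened under its own hypothesis.

\subsection{Necessary and Sufficient Conditions on the Innovations}

Let $\Gamma^*(\mu)$ be the smallest constant that can replace $\Gamma$ in \eqref{eq:upper} for all filters, window lengths and admissible bases, with $\Gamma^*(\mu)=\infty$ if there is none.

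We say that $\mu$ has \emph{regular ends} if its density vanishes outside an open interval and equals $e^{-V}$ on it, where $V$ is locally Lipschitz and satisfies the following at each endpoint, finite or infinite. The function $V$ is $C^2$ near the endpoint, both $V'$ and $V''/(1+V'^2)$ have limits in $[-\infty,\infty]$ there, and the second limit is not $1$. The excluded value corresponds to a density that vanishes essentially linearly at a finite endpoint.

\begin{theorem}[When autocorrelation controls the Hessian]
\label{thm:converse}
For every innovation density, the following statements hold.
\begin{itemize}
\item[(a)] $\cI(\mu)\le\Gamma^*(\mu)\le\Gamma(\mu)$. In particular, the upper bound in \eqref{eq:old} holds for all filters, windows and admissible bases if and only if $\mu$ is Gaussian.
\item[(b)] If $\Gamma^*(\mu)<\infty$, then $\E e^{c|\xi|}<\infty$ for some $c>0$.
\item[(c)] If $\mu$ has regular ends, then
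\[
\Gamma^*(\mu)<\infty\iff\Gamma(\mu)<\infty\iff\cI(\mu)<\infty\ \text{ and }\ \E e^{c|\xi|}<\infty\text{ for some }c>0.
\]
\end{itemize}
Whenever $\Gamma^*(\mu)=\infty$, the ratio $\ktsf(M)\lmin(R)/(C_kp)$ is already unbounded over filters, windows and rank-normalized splines of any fixed degree.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:converse}, which uses the constructions in Appendix~\ref{app:counter}. \hfill$\square$

\subsection{Discussion}

Theorem~\ref{thm:main} separates two causes of ill-conditioning. The factor $p$ comes from the constant function, which all edges share, and it is present even for independent inputs. Dependence enters only through $\lmin(R)$, so $\lmax(R)$ does not affect the order of $\ktsf(M)$. Up to the factor $\Gamma C_k$, the slowest direction consists of linear edge functions whose slopes form a bottom eigenvector of $R$.

These conclusions concern the population Hessian of one layer, as do those of~\cite{wslh,zww}. We make no claim about deep networks or nonlinear dynamics. For densities without regular ends, we have necessary conditions and a sufficient condition, but no characterization.

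\section{Examples}

\subsection{Common Innovation Laws}

Table~\ref{tab:laws} applies Theorem~\ref{thm:converse} to standard families. In each positive case the law has regular ends, finite Fisher information and an exponential moment. In each negative case one of the last two properties fails. Recall that a density behaving like $z^{a-1}$ at an endpoint $z=0$ has finite Fisher information only if $a>2$.

\begin{table}[ht]
\centering
\caption{Validity of a filter-independent bound, after standardizing each law.}
\label{tab:laws}
\begin{tabular}{ll}
\toprule
\textbf{Innovation law} & $\Gamma^*(\mu)<\infty$\\
\midrule
Gaussian, Laplace, logistic, Gumbel, finite Gaussian mixture & always\\
Density proportional to $\exp(-|z|^r)$, $0<r<\infty$ & if and only if $r\ge1$\\
Gamma or Weibull with shape $a$ & if and only if $a>2$\\
Beta$(a,b)$ & if and only if $\min(a,b)>2$\\
Uniform, lognormal, Student $t$ with finite variance & never\\
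\bottomrule
\end{tabular}
\end{table}

\subsection{Weak Autocorrelation Does Not Guarantee Good Conditioning}

The negative cases are witnessed by simple filters. For $0<q<1$, consider
\begin{equation}
x_t=c_n\Bigl(\xi_t-\frac qn\sum_{i=1}^n\xi_{t-i}\Bigr),\qquad c_n=(1+q^2/n)^{-1/2},\qquad p=n^2 .
\label{eq:ma}
\end{equation}
The eigenvalues of $R$ lie in $[c_n^2(1-q)^2,\,c_n^2(1+q)^2]$, so $R$ is close to the identity when $q$ is small.

\begin{proposition}[Uniform innovations]
\label{prop:uniform}
Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]$, and use uniform knots with $L=\sqrt3$ and fixed $G\ge2$, $k\ge1$. For the process \eqref{eq:ma},
\[
\lim_{n\to\infty}C_k\le K_k,\qquad\text{but}\qquad\liminf_{n\to\infty}\frac{\ktsf(M)}{p}\ge\frac{q^2(G-1)}{8}.
\]
\end{proposition}

\begin{proposition}[Heavy-tailed innovations]
\label{prop:heavy}
Suppose that $\E e^{c|\xi|}=\infty$ for all $c>0$, and let $x_t=(\xi_t+\xi_{t-1}-\xi_{t-2})/\sqrt3$. For every $p\ge2$, the eigenvalues of $R$ lie in $[1/3,5/3]$, but $\gamma\le14/p^2$. For rank-normalized splines, $\liminf_{G\to\infty}\ktsf(M)\ge p^3/14$.
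\end{proposition}

\noindent\emph{Proof.} Both propositions are proved in Appendix~\ref{app:counter}. \hfill$\square$

In both examples, \eqref{eq:old} predicts $\ktsf(M)=O(p)$ uniformly in $G$. The case $q=0$ of \eqref{eq:ma} with uniform innovations is the setting of~\cite{wslh}. Hence their grid-independent bound is not stable under filter perturbations that are small in operator norm.

\subsection{The DCT Removes the Dependence on Autocorrelation Strength}

The DCT-KAN of~\cite{zww} feeds the network the standardized orthonormal DCT coefficients of the window. We use the type-II transform and write $R^{\mathrm{DCT}}$ and $M^{\mathrm{DCT}}$ for the resulting correlation matrix and Hessian. For linear adaptive filters, Beaufays~\cite{beaufays} showed that the eigenvalue spread of $R^{\mathrm{DCT}}$ tends to $1+\rho$ as $p\to\infty$. We need a bound that is uniform in both $p$ and $\rho$, which Proposition~\ref{prop:var} then transfers to KANs.

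\begin{proposition}[DCT preprocessing]
\label{prop:dct}
Let $x_t=\rho x_{t-1}+\sqrt{1-\rho^2}\,\xi_t$ be stationary with $0\le\rho<1$, and let $\mu$ be log-concave and satisfy Assumption~\ref{ass:stein}. Place quantile knots on each network input. Then, for all $p,G\ge2$,
\[
\frac{p}{K_k(1-\rho)}\le\ktsf(M)\le\frac{2\Gamma K_k\,p}{1-\rho},
\qquad
\frac{p}{K_k}\le\ktsf(M^{\mathrm{DCT}})\le4\Gamma K_k\,p .
\]
For rank-normalized splines, the bounds on $\ktsf(M^{\mathrm{DCT}})$ hold without log-concavity.
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:dct}. \hfill$\square$

\section{Conclusion}

We determined the order of the exact Hessian condition number of a single-layer KAN on a linear time series. Under a one-dimensional condition on the innovations, it is $p/\lmin(R)$ for every filter. For densities with regular ends, this condition is also necessary, and it amounts to finite Fisher information together with an exponential moment. When either property is missing, the autocorrelation matrix can understate the ill-conditioning by an arbitrarily large factor. The same analysis gives a uniform guarantee for DCT preprocessing of first-order autoregressions.

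\appendices

\section{Proof of Proposition~\ref{prop:var}}
\label{app:var}

Fix $n$. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ are those of $L^2(\mu^{\otimes n})$, and $L^2_0$ denotes the subspace of mean-zero functions. Let $\cA_n$ be the span of the products $u_1(y_1)\cdots u_n(y_n)$ with $u_i\in\cA$. It is closed under partial differentiation. Define
\[
\|u\|_{+}^2=\|u\|^2+\sum_i\|\partial_iu\|^2,\qquad
\|g\|_{-}=\sup\{\langle g,u\rangle:u\in\cA_n,\ \|u\|_+\le1\}.
\]
As the dual of an inner-product norm, $\|\cdot\|_-$ is itself induced by an inner product $\langle\cdot,\cdot\rangle_-$.

\begin{lemma}
\label{lem:lions}
If $\Psi\in C^1(\RR^n)$ is bounded and has bounded gradient, then
\begin{equation}
\alpha\Var\Psi\le\sum_{i=1}^n\|\partial_i\Psi\|_-^2\le\beta\Var\Psi .
\label{eq:lions}
\end{equation}
\end{lemma}

Inequalities of this type are associated with Lions and Ne\v cas; see~\cite{cdhmm} for weighted versions. When $\alpha\le V''\le\beta$, the lemma follows from the Helffer--Sj\"ostrand formula~\cite{hs}. Our proof adapts the argument by duality and Bochner's identity in Barthe and Klartag~\cite[Proposition~10]{bk}, with \eqref{eq:stein} in place of convexity. Fisher information and Poincar\'e constants also appear together in the projection inequalities of Johnson and Barron~\cite{jb}.

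\subsection{A Density Statement}

Since $w$ and $w'$ are integrable, $w$ vanishes at $\pm\infty$. Integration by parts therefore gives
\begin{equation}
\int g'u\,d\mu=\int g\,\cS u\,d\mu
\label{eq:ibp}
\end{equation}
for $u\in\cA$ and bounded $g\in C^1$ with bounded derivative. In particular, $\cS u$ has mean zero. Let $\cS_i$ denote $\cS$ acting on the $i$th variable, and put $\cL_n=\sum_i\cS_i\partial_i$ on $\cA_n$. We show that $\cL_n\cA_n$ is dense in $L_0^2$.

First let $n=1$, so that $\cL_1\cA=\cS C_c^\infty(\RR)$. Let $I$ be the open interval $\{w>0\}$. If $g\in L^2(\mu)$ is orthogonal to this range, then $\int g\,(wu)'\,dz=0$ for all $u\in C_c^\infty(I)$. On compact subsets of $I$, the density $w$ is bounded below and belongs to $H^1$, and $g$ is square integrable for Lebesgue measure. By approximation in $H^1$, we may take $u=\phi/w$ with $\phi\in C_c^\infty(I)$. Thus $\int g\phi'\,dz=0$ for all such $\phi$, and $g$ is constant. This proves the claim for $n=1$.

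For $u,\phi\in\cA$, \eqref{eq:ibp} and \eqref{eq:stein} give $|\langle u,\cS\phi\rangle|\le\alpha^{-1/2}\|u'\|\,\|\cS\phi\|$. By the density just proved,
\begin{equation}
\alpha\Var u\le\|u'\|^2=\langle u,\cL_1u\rangle .
\label{eq:poincare}
\end{equation}
On $\cA\cap L^2_0$, the operator $\cL_1$ is thus symmetric, is bounded below by $\alpha$, and has dense range in $L_0^2$. Its closure is symmetric and onto $L^2_0$, hence self-adjoint. Since $\cL_11=0$, the operator $\cL_1$ is essentially self-adjoint on $\cA$.

A sum of self-adjoint operators acting on separate tensor factors is essentially self-adjoint on the algebraic tensor product of their cores~\cite[Theorem~VIII.33]{rs}. So the orthogonal complement of $\cL_n\cA_n$ is the kernel of the closure of $\cL_n$. The Efron--Stein inequality and \eqref{eq:poincare} give $\alpha\Var\phi\le\langle\phi,\cL_n\phi\rangle$ on $\cA_n$. This passes to the closure, whose kernel therefore consists of the constants. The claim follows.

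\subsection{Proof of Lemma~\ref{lem:lions}}

For $U=(U_1,\dots,U_n)$ with entries in $\cA_n$, put $\delta U=\sum_i\cS_iU_i$ and $\|U\|_+^2=\sum_i\|U_i\|_+^2$. For $i\ne l$, applying \eqref{eq:ibp} in the variables $y_i$ and $y_l$ gives $\langle\cS_iu,\cS_l\phi\rangle=\langle\partial_lu,\partial_i\phi\rangle$, first for product functions and then on $\cA_n$ by bilinearity. Hence
\begin{equation}
\|\delta U\|^2=\sum_i\|\cS_iU_i\|^2+\sum_{i\ne l}\langle\partial_lU_i,\partial_iU_l\rangle .
\label{eq:bochner}
\end{equation}
By \eqref{eq:stein} in the variable $y_i$, the $i$th term of the first sum lies between $\alpha$ and $\beta$ times $\|U_i\|^2+\|\partial_iU_i\|^2$. The second sum is at most $\sum_{i\ne l}\|\partial_lU_i\|^2$, with equality when $U$ is a gradient. Since $\alpha\le1\le\beta$, we obtain
\begin{equation}
\|\delta U\|^2\le\beta\|U\|_+^2,\qquad \|\cL_n\phi\|^2\ge\alpha\|\nabla\phi\|_+^2\quad(\phi\in\cA_n).
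\label{eq:two}
\end{equation}

Let $N^2=\sum_i\|\partial_i\Psi\|_-^2$. By the definition of the dual norm and \eqref{eq:ibp},
\[
N=\sup_{\|U\|_+\le1}\sum_i\langle\partial_i\Psi,U_i\rangle=\sup_{\|U\|_+\le1}\langle\Psi-\E\Psi,\delta U\rangle .
\]
The first inequality in \eqref{eq:two} gives $N^2\le\beta\Var\Psi$. Taking $U$ proportional to $\nabla\phi$ and using the second gives
\[
\langle\Psi-\E\Psi,\cL_n\phi\rangle\le N\|\nabla\phi\|_+\le\alpha^{-1/2}N\|\cL_n\phi\|.
\]
Since $\cL_n\cA_n$ is dense in $L^2_0$, it follows that $\alpha\Var\Psi\le N^2$. \hfill$\square$

\subsection{Application to Additive Functions}

Suppose first that only $\xi_1,\dots,\xi_n$ occur and that $f_j\in C_c^\infty(\RR)$. Let $\Psi=\sum_jf_j(X_j)$, so that $\partial_i\Psi=\sum_ja_{ji}f_j'(X_j)$. Define the Gram matrix $H_{jj'}=\langle f_j'(X_j),f_{j'}'(X_{j'})\rangle_-$. Then
\begin{equation}
\sum_i\|\partial_i\Psi\|_-^2=\sum_{j,j'}\Bigl(\sum_ia_{ji}a_{j'i}\Bigr)H_{jj'}=\operatorname{Tr}(RH).
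\label{eq:trace}
\end{equation}
Since $H\succeq0$, this quantity lies between $\lmin(R)\operatorname{Tr}H$ and $\lmax(R)\operatorname{Tr}H$. We apply Lemma~\ref{lem:lions} to $\Psi$ and, using $\sum_ia_{ji}^2=1$, to each summand separately:
\[
\alpha\Var\Psi\le\operatorname{Tr}(RH)\le\beta\Var\Psi,\qquad
\alpha\Var f_j(X_j)\le H_{jj}\le\beta\Var f_j(X_j).
\]
Together, these inequalities give \eqref{eq:var}.

For infinite sums, truncate and renormalize each row $(a_{ji})_i$. The variables converge in $L^2$ and their correlation matrices converge, so \eqref{eq:var} persists for $f_j\in C_c^\infty(\RR)$. Such functions are dense in the $L^2$ space of the law of $X_j$, which gives the general case. \hfill$\square$

\section{Bounds for $\lmax(M)$ and $\lambda_p(M)$}
\label{app:main}

\subsection{Reduction to the Nonlinear Eigenvalue}

For later use with the DCT, we allow each input $X_j$ its own admissible basis of size $m$, with Gram matrix $C^{(j)}$. Put $\Lambda_-=\min_j\lmin(C^{(j)})$ and $\Lambda_+=\max_j\lmax(C^{(j)})$. Since $\one_m^\top C^{(j)}\one_m=1$, we have $\Lambda_-\le1/m$. Let $\gamma_{\bb}$ be the infimum \eqref{eq:gamma} restricted to the spans of the bases. Then $\gamma\le\gamma_{\bb}\le1$, the second inequality coming from a single nonconstant $f_j$.

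\begin{lemma}
\label{lem:reduce}
For any joint law of the inputs,
\[
p/m\le\lmax(M)\le p\Lambda_+,\qquad \gamma_{\bb}\Lambda_-\le\lambda_p(M)\le\gamma_{\bb}\Lambda_+ .
\]
\end{lemma}

\begin{proof}
We have $\bth^\top M\bth=\E(\sum_jf_j(X_j))^2\le p\sum_j\E f_j(X_j)^2\le p\Lambda_+|\bth|^2$. The all-ones vector has squared norm $pm$ and quadratic form $p^2$. This proves the first pair of bounds.

As in~\cite{zww}, let $\cZ=\{\mathbf a\otimes\one_m:\sum_ja_j=0\}$. Adding an element of $\cZ$ to $\bth$ adds the constant $a_j$ to $f_j$. Since $M\succeq0$, $\cZ\subset\ker M$ and $\dim\cZ=p-1$,
\begin{equation}
\lambda_p(M)=\min_{\bth\notin\cZ}\frac{\bth^\top M\bth}{\dist(\bth,\cZ)^2}.
\label{eq:quotient}
\end{equation}
For the lower bound, shift $\bth$ by an element of $\cZ$ so that all $f_j(X_j)$ have the same mean $c$. Then
\[
\bth^\top M\bth=p^2c^2+\Var\sum_jf_j(X_j)\ge\gamma_{\bb}\sum_j\bigl(c^2+\Var f_j(X_j)\bigr)\ge\gamma_{\bb}\Lambda_-|\bth|^2\ge\gamma_{\bb}\Lambda_-\dist(\bth,\cZ)^2 .
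\]
For the upper bound, take centered functions $f_j$ attaining $\gamma_{\bb}$. For every $\mathbf a$,
\[
\Lambda_+|\bth-\mathbf a\otimes\one_m|^2\ge\sum_j\E(f_j(X_j)-a_j)^2\ge\sum_j\Var f_j(X_j),
\]
while $\bth^\top M\bth=\gamma_{\bb}\sum_j\Var f_j(X_j)$. Now apply \eqref{eq:quotient}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:reduce} gives the bounds on $\lmax(M)$. Proposition~\ref{prop:var} gives $\gamma_{\bb}\ge\lmin(R)/\Gamma$, and (a) follows. If the closure holds exactly, the covariance matrix of the features is $R\otimes\Cov(\bb(x_t))$, so $\gamma_{\bb}=\lmin(R)$ and the same argument works with $\Gamma=1$.

For (b), let $\mathbf v_0=\mathbf v-\bar v\one_m$, so that $|\mathbf v_0|^2=m\sigma^2$ and $\mathbf v_0^\top\bb(z)=z-\bar v$. Then
\begin{equation}
1=\Var x_t\le\mathbf v_0^\top C\mathbf v_0\le m\sigma^2\lmax(C)\le\sigma^2C_k .
\label{eq:sigma}
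\end{equation}
Let $\mathbf u$ be a unit bottom eigenvector of $R$, and take $\bth=\mathbf u\otimes\mathbf v$. Then $\bth^\top M\bth=\lmin(R)$ and $\dist(\bth,\cZ)^2\ge m\sigma^2$. By \eqref{eq:quotient} and \eqref{eq:sigma},
\[
\lambda_p(M)\le\frac{\lmin(R)}{m\sigma^2}\le\lmin(R)\lmax(C).
\]
If instead $\mathbf u$ is a unit top eigenvector, the test vector $\mathbf u\otimes\mathbf v_0$ gives $\lmax(M)\ge\lmax(R)/(m\sigma^2)$. Combining these estimates with $\lmax(M)\ge p/m$ proves \eqref{eq:lower}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:spline}}

\emph{Uniform knots.} The coefficients $v_\ell$ are the knot averages~\cite{deboor}, which are equally spaced with step $h=2L/(G-1)$. Hence $\sigma^2=h^2(m^2-1)/12\ge L^2/3\ge1$, and (a) follows.

\emph{Quantile knots.} Log-concavity is preserved by independent sums and weak limits, so $x_t$ has a log-concave density $\varphi$. The function $\chi=\varphi\circ F^{-1}$ is positive on $(0,1)$. It is concave, because its derivative $(\log\varphi)'\circ F^{-1}$ is nonincreasing. Therefore $\chi(u)/u$ is nonincreasing and $\chi(u)/(1-u)$ is nondecreasing. It follows that $\varphi$ varies by a factor of at most $2$ on each cell $[t_\ell,t_{\ell+1}]$ with $1\le\ell<G$. On such a cell, of length $h$,
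\begin{equation}
\tfrac12\le(G+1)\,h\,\varphi\le2 .
\label{eq:cell}
\end{equation}
In particular, adjacent cells have lengths within a factor of $4$.

Rescale a cell to $[0,1]$. The knots of the $k+1$ B-splines active on it then range over a compact set of strictly increasing configurations, which depends only on $k$. These B-splines are linearly independent on the cell and depend continuously on the knots. Hence, for $f=\sum_\ell c_\ell B_\ell$, the contribution of the cell to $\E f(x_t)^2$ is comparable to $G^{-1}\sum_{\mathrm{active}}c_\ell^2$, with constants depending only on $k$. For the same reason, $f^2+h^2f'^2$ is at most a constant times $\sum_{\mathrm{active}}c_\ell^2$ on the cell.

Beyond $t_G$, the hazard rate $\varphi/(1-F)$ is nondecreasing, and by \eqref{eq:cell} it is at least $1/(2h)$, where $h$ is the length of the last cell. Thus $\E[(x_t-t_G)^2\mid x_t>t_G]\le8h^2$. The right tail has probability $1/(G+1)$, and $f$ is linear there. It therefore contributes at most a constant times as much as the last cell. The left tail is handled in the same way.

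Each coefficient is active on at least one and at most $k+1$ cells. Summing over cells gives, for a suitable $K_k$,
\begin{equation}
K_k^{-1/2}/G\le\lmin(C)\le\lmax(C)\le K_k^{1/2}/G .
\label{eq:gram}
\end{equation}
So $C_k\le K_k$, and (b) follows from Theorem~\ref{thm:main}.

\emph{Rank-normalized splines.} The variable $F(x_t)$ is uniform on $[0,1]$. The cell argument again gives \eqref{eq:gram}, after enlarging $K_k$ if needed. For $k=0$ we have $C=I_m/m$, so $C_0=1$. The entries of $C$ are nonnegative, and its row sums $\E B_\ell$ are at most $1/(G-1)$. Hence $\lmax(C)\le1/(G-1)$.

We have $x_t=F^{-1}(F(x_t))$ almost surely, and splines approximate every function in $L^2[0,1]$ as $G\to\infty$. Thus $\gamma_{\bb}\to\gamma$. Since $(G-1)/m\to1$, Lemma~\ref{lem:reduce} gives, for every innovation density,
\begin{equation}
\liminf_{G\to\infty}\ktsf(M)\ge p/\gamma,
\label{eq:fine}
\end{equation}
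where $p/0=\infty$. As $\gamma\le\lmin(R)$, this proves (c). \hfill$\square$

\section{Proofs of Propositions~\ref{prop:uniform} and~\ref{prop:heavy}}
\label{app:counter}

\subsection{Long Moving Averages Detect the Fisher Information}

\begin{lemma}
\label{lem:fisher}
Let $\cV$ be a finite-dimensional space of Lipschitz functions on $\RR$ that contains $z\mapsto z$. Let $\cI_{\cV}$ be the maximum of $(\E g'(\xi))^2$ over $g\in\cV$ with $\Var g(\xi)=1$. For the process \eqref{eq:ma}, the infimum $\gamma_{\cV}$ of \eqref{eq:gamma} over $f_j\in\cV$ satisfies
\[
\limsup_{n\to\infty}\gamma_{\cV}\le\frac{(1-q)^2}{1-q^2+q^2\cI_{\cV}} .
\]
\end{lemma}

\begin{proof}
Fix $f\in\cV$. Put $d=\E f'(\xi)$ and $\bar\xi_t=\frac1n\sum_{i=1}^n\xi_{t-i}$, and define $e_t$ by
\begin{equation}
f(x_t)=f(\xi_t)-qd\,\bar\xi_t-q\bigl(f'(\xi_t)-d\bigr)\bar\xi_t+e_t .
\label{eq:expand}
\end{equation}
We first show that $\E e_t^2=o(1/n)$. Since $c_n=1+O(1/n)$, replacing $x_t$ by $\xi_t-q\bar\xi_t$ changes $f(x_t)$ by $O(1/n)$ in $L^2$. As $\mu$ has a density, $f$ is differentiable $\mu$-almost everywhere. Dominated convergence gives
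\[
\E\bigl(f(\xi+y)-f(\xi)-yf'(\xi)\bigr)^2=y^2\omega(y),
\]
where $\omega$ is bounded and $\omega(y)\to0$ as $y\to0$. The variables $n\bar\xi_t^2$ are uniformly integrable, since they have mean one and converge in law to a $\chi^2_1$ variable. Hence $\E[n\bar\xi_t^2\,\omega(-q\bar\xi_t)]\to0$. Since $\bar\xi_t$ is independent of $\xi_t$, the claim follows.

Now sum \eqref{eq:expand} over $1\le t\le p=n^2$. The sequence $e_t$ is $n$-dependent, so its sum has variance at most $p(2n+1)\E e_t^2=o(p)$. The terms $(f'(\xi_t)-d)\bar\xi_t$ are martingale differences, so their sum has variance $O(p/n)$. Finally, $\sum_t(\bar\xi_t-\xi_t)$ involves at most $2n$ innovations, with coefficients in $[-1,1]$, so its variance is at most $2n=o(p)$. Consequently,
\begin{equation}
\frac1p\Var\sum_{t=1}^pf(x_t)\to\Var\bigl(f(\xi)-qd\,\xi\bigr),\qquad\Var f(x_t)\to\Var f(\xi).
\label{eq:limit}
\end{equation}

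It remains to choose $f$. The derivative of a Lipschitz function vanishes almost everywhere on each level set, so the functional $u\mapsto\E u'(\xi)$ vanishes on functions of zero variance. It therefore has a representer $g\in\cV$, with $\Cov(g(\xi),u(\xi))=\E u'(\xi)$ for all $u\in\cV$. Then $\Var g(\xi)=\E g'(\xi)=\cI_{\cV}\ge1$ and $\Cov(g(\xi),\xi)=1$.

Put $\tau=q/(1-q)$ and $f(z)=g(z)+\tau\cI_{\cV}z$. Then $d=\cI_{\cV}/(1-q)$, so $f(z)-qdz=g(z)$. Also $\Var f(\xi)=\cI_{\cV}(1+2\tau+\tau^2\cI_{\cV})$. The ratio of the two limits in \eqref{eq:limit} is thus $(1+2\tau+\tau^2\cI_{\cV})^{-1}$, which equals the stated bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:uniform}}

The basis is Lipschitz and $x_t\to\xi_t$ in $L^2$. So $C$ converges to the Gram matrix of the uniform law, which is that of the rank-normalized splines. In particular, the basis is admissible for large $n$, $\lim C_k\le K_k$, and $\lim\lmax(C)\le1/(G-1)$.

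Let $\cV$ be the span of the basis and $h=2L/(G-1)$. The space $\cV$ contains a function $g$ equal to $((z-L+h)_+/h)^k$ on $[-L,L]$. It satisfies $\E g'(\xi)=1/(2L)$ and $\E g(\xi)^2=h/(2L(2k+1))$. Hence $\cI_{\cV}\ge(2k+1)(G-1)/12$. By Lemmas~\ref{lem:reduce} and~\ref{lem:fisher},
\[
\liminf_{n\to\infty}\frac{\ktsf(M)}p\ge\frac{G-1}{G+k-1}\,q^2\cI_{\cV}\ge\frac{2k+1}{k+1}\cdot\frac{q^2(G-1)}{12}\ge\frac{q^2(G-1)}8 .
\]
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:heavy}}

The symbol of $R$ is $1-\frac23\cos2\omega$, which gives the claim about its eigenvalues. To bound $\gamma$, we use the principle that a heavy-tailed sum is large because one of its terms is large. Slowly growing exponential weights serve a related purpose in Foss and Korshunov~\cite{fk}.

Fix $\eta>0$. For each $\varepsilon>0$, the lack of exponential moments lets us choose $T<\infty$ such that
\[
f(z)=\exp\bigl(\varepsilon\min\{|z|,T\}\bigr)\qquad\text{satisfies}\qquad\E f(\xi)^2=1+\eta .
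\]
The function $f$ is even, $f\ge1$, and $f(y+z)\le f(y)f(z)$. Let $S=\xi_1+\xi_2-\xi_3$. For each $i\in\{1,2,3\}$,
\begin{equation}
f(\xi_i)\prod_{l\ne i}f(\xi_l)^{-1}\le f(S)\le\prod_{l=1}^3f(\xi_l).
\label{eq:submult}
\end{equation}
Let $\varepsilon\to0$. Then $f\to1$ pointwise, while $f(\xi)$ and $f(S)$ remain bounded in $L^2$. Hence $\E f(\xi)$, $\E f(S)$ and $\E[1/f(\xi)]$ all tend to $1$. By \eqref{eq:submult} and independence,
\[
\Var f(\xi)\to\eta,\qquad\limsup\Var f(S)\le(1+\eta)^3-1,\qquad\liminf\Cov(f(S),f(\xi_i))\ge\eta .
\]
It follows that
\[
\limsup_{\varepsilon\to0}\Var\Bigl(f(S)-\sum_{i=1}^3f(\xi_i)\Bigr)\le(1+\eta)^3-1-6\eta+3\eta=3\eta^2+\eta^3 .
\]

Now let $\eta\to0$, with $\varepsilon$ sufficiently small for each $\eta$. The covariance matrix of $(f(\sqrt3X_j))_{j\le p}$, divided by $3\eta$, converges to the Toeplitz matrix $\widetilde R$ with symbol $\frac13|1+e^{\mathrm i\omega}+e^{2\mathrm i\omega}|^2$. This matrix has unit diagonal. Taking the $f_j$ to be multiples of $f(\sqrt3\,\cdot)$ therefore gives $\gamma\le\lmin(\widetilde R)$.

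The symbol of $\widetilde R$ is at most $\frac43|e^{\mathrm i\omega}-e^{2\pi\mathrm i/3}|^2$. The Toeplitz matrix with symbol $|e^{\mathrm i\omega}-e^{2\pi\mathrm i/3}|^2$ is unitarily similar to the tridiagonal matrix with entries $-1,2,-1$, whose least eigenvalue is $4\sin^2(\pi/(2p+2))$. Hence $\gamma\le4\pi^2/(3p^2)\le14/p^2$. The last assertion follows from \eqref{eq:fine}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

\subsection{Necessity}

Lemma~\ref{lem:reduce} gives $\ktsf(M)\le C_kp/\gamma$ for every admissible basis. Combining this with \eqref{eq:fine} for $k=0$, where $C_0=1$, we find
\begin{equation}
\Gamma^*(\mu)=\sup_{\psi,\,p}\frac{\lmin(R)}{\gamma}.
\label{eq:star}
\end{equation}
The final assertion of the theorem follows from \eqref{eq:star}, \eqref{eq:fine} and \eqref{eq:gram}. Part (b) follows from \eqref{eq:star} and Proposition~\ref{prop:heavy}.

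Theorem~\ref{thm:main} gives $\Gamma^*\le\Gamma$. For the process \eqref{eq:ma}, we have $\lmin(R)\ge c_n^2(1-q)^2$, so Lemma~\ref{lem:fisher} gives $\Gamma^*\ge1-q^2+q^2\cI_{\cV}$. Let $q\to1$, and take $\cV$ to be spanned by $z\mapsto z$ and an arbitrary $u\in C_c^1(\RR)$. Then $(\E u'(\xi))^2\le\Gamma^*\,\E u(\xi)^2$, and \eqref{eq:fisher} yields $\cI(\mu)\le\Gamma^*$. By the Cram\'er--Rao inequality, $\cI(\mu)\ge1$, with equality only for the Gaussian law. Since that law has $\Gamma=1$, part (a) is proved.

\subsection{Sufficiency}

To finish (c), suppose that $\mu$ has regular ends, finite Fisher information and an exponential moment. We must prove \eqref{eq:stein}. Write $s=V'\in L^2(\mu)$. Finite Fisher information implies that $w\to0$ at both endpoints. We treat the right endpoint $b$; the left one follows by reflection.

\emph{Step 1: behavior at the endpoint.} We claim that, on some interval $[r,b)$,
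\begin{equation}
s\ge c>0,\qquad|s'|\le\vartheta s^2\quad\text{with }\vartheta<1 .
\label{eq:end}
\end{equation}
Let $\ell$ be the limit of $s'/(1+s^2)$ at $b$.

If $b=\infty$, the exponential moment forces $\lim s>0$. The bounded function $\arctan s$ has a derivative tending to $\ell$, so $\ell=0$. This gives \eqref{eq:end}.

If $b<\infty$, then $V\to\infty$ forces $s\to\infty$. Hence $(1/s)'\to-\ell$, and l'H\^opital's rule gives $1/((b-z)s(z))\to\ell$. In particular, $\ell\ge0$. If $\ell>1$, then $s(z)\le a/(b-z)$ near $b$ for some $a<1$, so $w(z)\ge c'(b-z)^a$ with $c'>0$. On the other hand, the Cauchy--Schwarz inequality gives
\[
w(z)=\Bigl(\int_z^b(\sqrt w)'\Bigr)^2\le\tfrac14\,\cI(\mu)\,(b-z),
\]
a contradiction. Since $\ell\ne1$, we have $0\le\ell<1$, and \eqref{eq:end} follows.

\emph{Step 2: estimates near the endpoint.} On $[r,b)$, the positive function $sw$ decreases, because $(sw)'=(s'-s^2)w$. Its limit is zero, since $\int_r^bs\,dz=\infty$ while $\int s^2w\,dz<\infty$. For $u\in\cA$, integrating $(su^2w)'$ over $[r,b)$ therefore gives
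\begin{equation}
\int_r^b(s^2-s')u^2\,d\mu=s(r)w(r)u(r)^2+2\int_r^bsuu'\,d\mu .
\label{eq:h1}
\end{equation}
All integrals are finite, because $u$ and $u'$ are bounded. Substituting $u'=su-\cS u$ gives
\begin{equation}
\int_r^b(s^2+s')u^2\,d\mu+s(r)w(r)u(r)^2=2\int_r^bsu\,\cS u\,d\mu .
\label{eq:h2}
\end{equation}
Let $A^2=\int_r^bs^2u^2\,d\mu$. By \eqref{eq:end}--\eqref{eq:h2} and the Cauchy--Schwarz inequality,
\begin{equation}
(1-\vartheta)A^2\le s(r)w(r)u(r)^2+2A\|u'\|,\qquad(1-\vartheta)A\le2\|\cS u\|,\qquad\int_r^bu^2\,d\mu\le A^2/c^2 .
\label{eq:h3}
\end{equation}

\emph{Step 3: the middle interval.} Below, $K$ denotes constants depending only on $\mu$, and $\|u\|_+^2=\|u\|^2+\|u'\|^2$. On the compact interval between the two end regions, $s$ is bounded and $w$ is bounded below. The one-dimensional Sobolev inequality gives $|u|\le K\|u\|_+$ there. Also, $(wu)'=-w\,\cS u$ and $wu\to0$ at $b$, so $|wu|\le\|\cS u\|$ everywhere. Hence $|u|\le K\|\cS u\|$ on the middle interval.

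Combining these bounds with \eqref{eq:h3} at both ends, we obtain
\[
\|su\|\le K\|u\|_+,\qquad\|u\|+\|su\|\le K\|\cS u\|.
\]
Since $\cS u=su-u'$, the norms $\|\cS u\|$ and $\|u\|_+$ are equivalent on $\cA$. This is \eqref{eq:stein}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:dct}}
\label{app:dct}

Here $R_{jj'}=\rho^{|j-j'|}$. The symbol of $R$ gives $\lmin(R)\ge(1-\rho)/(1+\rho)$, and a $2\times2$ principal submatrix gives $\lmin(R)\le1-\rho$. The bounds on $\ktsf(M)$ now follow from \eqref{eq:theta}.

Each standardized DCT coefficient is a linear combination of the innovations. Hence Proposition~\ref{prop:var} applies to the transformed inputs, and \eqref{eq:gram} holds for each of them. Lemma~\ref{lem:reduce}, with $\gamma_{\bb}\le1$ and $\Lambda_-\le1/m$, gives
\[
p/K_k\le\ktsf(M^{\mathrm{DCT}})\le\Gamma K_k\,p/\lmin(R^{\mathrm{DCT}}).
\]
It remains to prove $\lmin(R^{\mathrm{DCT}})\ge1/4$. We may assume $\rho>0$.

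Let $\Delta$ be the Laplacian of the path on $p$ vertices, and put $Q=(1-\rho)^2I_p+\rho\Delta$ and $\mathbf e_\pm=(\mathbf e_1\pm\mathbf e_p)/\sqrt2$. The tridiagonal formula for $R^{-1}$ reads
\[
(1-\rho^2)R^{-1}=Q+\rho(1-\rho)\bigl(\mathbf e_+\mathbf e_+^\top+\mathbf e_-\mathbf e_-^\top\bigr).
\]
The DCT-II vectors diagonalize $\Delta$~\cite{strang}, and each is even or odd under reversal of the coordinates. Rescaling the DCT coefficients does not change their correlation matrix. After rescaling by the diagonal factor $(Q/(1-\rho^2))^{1/2}$, their inverse covariance matrix splits into an even and an odd block, of the form $I+\mathbf z_\pm\mathbf z_\pm^\top$. Here $\mathbf z_\pm$ is the vector $\sqrt{\rho(1-\rho)}\,Q^{-1/2}\mathbf e_\pm$ in DCT coordinates.

Direct substitution shows that $Q\mathbf y=\mathbf e_1\pm\mathbf e_p$ has the solution
\[
y_j=\frac{\rho^{j-1}\pm\rho^{p-j}}{(1-\rho)(1\mp\rho^p)},\qquad\text{so}\qquad|\mathbf z_\pm|^2=\rho(1-\rho)y_1=\frac{\rho\pm\rho^p}{1\mp\rho^p}.
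\]
Thus $|\mathbf z_-|^2\le\rho$. The entry of $\mathbf z_+$ along the constant DCT vector has square $z_0^2=2\rho/(p(1-\rho))$. Since $1-\rho^p\ge p(1-\rho)\rho^{p-1}$,
\[
|\mathbf z_+|^2-\rho=\frac{\rho^p(1+\rho)}{1-\rho^p}\le z_0^2 .
\]
In either block, we can therefore write $|\mathbf z|^2=z_0^2+\tau$ with $0\le\tau\le\rho$, taking $z_0=0$ in the odd block.

The variances in a block are $d_i=1-z_i^2/(1+|\mathbf z|^2)\le1$. With $D=\operatorname{diag}(d_i)$, the inverse correlation matrix of the block is $D^{1/2}(I+\mathbf z\mathbf z^\top)D^{1/2}$. Its norm is at most
\[
1+\sum_id_iz_i^2\le1+\tau+\frac{z_0^2(1+\tau)}{1+\tau+z_0^2}\le2(1+\rho)\le4 .
\]
Hence $\lmin(R^{\mathrm{DCT}})\ge1/4$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{kan} Z.~Liu \emph{et al.}, ``KAN: Kolmogorov--Arnold networks,'' in \emph{Proc. ICLR}, 2025.
\bibitem{rahaman} N.~Rahaman \emph{et al.}, ``On the spectral bias of neural networks,'' in \emph{Proc. ICML}, 2019.
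\bibitem{wslh} Y.~Wang, J.~W. Siegel, Z.~Liu, and T.~Y. Hou, ``On the expressiveness and spectral bias of KANs,'' in \emph{Proc. ICLR}, 2025, arXiv:2410.01803.
\bibitem{zww} C.~Zeng, J.~Wang, and Q.~Wang, ``Autocorrelation reintroduces spectral bias in KANs for time series forecasting,'' arXiv:2604.23518, 2026.
\bibitem{gz} Z.~Guo and C.-H. Zhang, ``Extreme eigenvalues of nonlinear correlation matrices with applications to additive models,'' \emph{Stochastic Process. Appl.}, vol.~150, 2022, arXiv:1904.12897.
\bibitem{lancaster} H.~O. Lancaster, ``Some properties of the bivariate normal distribution considered in the form of a contingency table,'' \emph{Biometrika}, vol.~44, 1957.
\bibitem{al} M.~Arnese and D.~Lacker, ``Approximate independence of typical marginals of high-dimensional probability measures,'' arXiv:2611.07460, 2026.
\bibitem{deboor} C.~de~Boor, \emph{A Practical Guide to Splines}, rev.~ed. Springer, 2001.
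\bibitem{huber} P.~J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol.~35, 1964.
\bibitem{beaufays} F.~Beaufays, ``Transform-domain adaptive filters: An analytical approach,'' \emph{IEEE Trans. Signal Process.}, vol.~43, 1995.
\bibitem{cdhmm} K.~Carrapatoso, J.~Dolbeault, F.~H\'erau, S.~Mischler, and C.~Mouhot, ``Weighted Korn and Poincar\'e--Korn inequalities in the Euclidean space and associated operators,'' \emph{Arch. Ration. Mech. Anal.}, vol.~243, 2022.
\bibitem{hs} B.~Helffer and J.~Sj\"ostrand, ``On the correlation for Kac-like models in the convex case,'' \emph{J. Stat. Phys.}, vol.~74, 1994.
\bibitem{bk} F.~Barthe and B.~Klartag, ``Spectral gaps, symmetries and log-concave perturbations,'' arXiv:1907.01823, 2019.
\bibitem{jb} O.~Johnson and A.~Barron, ``Fisher information inequalities and the central limit theorem,'' \emph{Probab. Theory Related Fields}, vol.~129, 2004.
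\bibitem{rs} M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, rev.~ed. Academic Press, 1980.
\bibitem{fk} S.~Foss and D.~Korshunov, ``Lower limits and equivalences for convolution tails,'' \emph{Ann. Probab.}, vol.~35, 2007.
\bibitem{strang} G.~Strang, ``The discrete cosine transform,'' \emph{SIAM Rev.}, vol.~41, 1999.
\end{thebibliography}

\end{document}
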